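# Partial Knowledge Percolates: A Sharp Threshold for Differential Privacy Under Bounded Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*—When each tuple of a database depends on at most $L-1$ others, the usual remedy is to multiply the noise of a differentially private mechanism by at most $L$. We determine when this remedy withstands an adversary who already knows each tuple independently with probability $p$. We assume a dependence graph of degree at most $L-1$, with $L\ge4$, and measure the average information that the release adds about one sensitive bit per user. If $p<1/(L-2)$, every $\epsilon$-differentially private mechanism leaks $O_{L,p}(\epsilon^2)$ bits per user, whatever the number $n$ of users. If $p>1/(L-2)$, there is a distribution, with large tuples, on which *every* mechanism that reliably publishes a $\frac12+Cn^{-1/4}$ fraction of the bits correctly exposes a constant fraction of the users completely. The exponent $1/4$ is optimal. In a range that includes all $p\ge1/2$ with $L\ge5$, we find the exact worst-case leakage as $n\to\infty$ and then $\epsilon\to0$. For one-bit tuples and $C_0/L\le p\le1/2$, with $C_0$ an absolute constant, we show that Laplace noise still needs scale $\Omega(n^{1/4})$.**

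## I. Introduction

Differential privacy (DP) [10] limits the effect of one tuple on a release. When tuples are dependent, it need not limit what the release reveals about that tuple [14]. Liu, Chakraborty and Mittal [17] address this through the *dependence size* $L$. Their baseline, like that of Chen et al. [7], multiplies the Laplace noise by $L$. Their dependent perturbation mechanism (DPM) lowers this factor using pairwise dependence coefficients.

They also study an adversary with partial information, who holds about half of the other users' records, and they report experiments in which DPM resists adversaries with various amounts of prior information. Such an adversary lies between two easy cases. One who knows no tuples is handled by group privacy, and one who knows all other tuples is handled by DP itself. For the cases in between, a factor of $L$ is known to suffice if the database splits into independent groups of size $L$ [15]. Neighborhoods in a social network overlap, however, and do not split in this way.

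We ask how far any approach based on the dependence size can go against this adversary. Our contributions are the following.

- **Inference Attack:** For $L\ge4$ and a randomly known fraction $p>1/(L-2)$, we construct a distribution with dependence size $L$ and pairwise independent, large tuples. Every sanitized dataset that reliably has advantage $Cn^{-1/4}$ over random guessing lets the adversary recover $\Omega(n)$ sensitive bits. Each of these bits was a fair coin to the adversary before the release (Theorem 1). For the Laplace mechanism and $C_0/L\le p\le1/2$, one-bit tuples suffice (Theorem 2).
- **Matching Guarantees:** For $p<1/(L-2)$, $\epsilon$-DP keeps the leakage at $O(\epsilon^2)$, the same order as for independent tuples (Theorem 3). For every fixed $p$ and every distribution, Laplace noise of scale $\omega(n^{1/4})$ makes the leakage vanish (Theorem 4).
- **Exact Leakage:** Above the threshold, the worst-case leakage for large $n$ and small $\epsilon$ is a percolation probability, up to a factor $L-1$ in general and exactly in an explicit range (Corollary 1). For example, take $p=1/2$. If $L=4$, the leakage vanishes with $\epsilon$. If $L=5$, then for every $\epsilon>0$ about 85% of the unknown users can be exposed.

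## II. Preliminaries

Information is measured in bits, and $h$ is the binary entropy. We fix $L\ge4$ and $p\in(0,1)$ and put $d=L-1$. Implicit constants may depend on $L$, $p$ and the tolerance $\eta$ introduced below.

### A. Differential Privacy

A database $D=(D_1,\dots,D_n)$ is drawn from a prior $\mu$ on a product of finite alphabets. Each tuple $D_i$ contains a *sensitive bit* $S_i$. A mechanism $\mathcal A$ is $\epsilon$-DP if changing one tuple changes the probability of any output event by a factor of at most $e^\epsilon$. We use the following fact.

**Fact 1** ([6]). *If two distributions agree on every event within a factor $e^x$, their relative entropy is at most $x^2/2$ nats, and hence at most $x^2$ bits.*

**Definition 1.** *A mechanism is $(\beta,\delta)$-accurate for $\mu$ if its output determines a vector $\hat S\in\{0,1\}^n$ that agrees with $S$ in at least $(1+\beta)n/2$ positions, with probability at least $1-\delta$ over $D\sim\mu$ and the mechanism.*

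The *Laplace mechanism of scale $\sigma$* publishes $S_i+\mathrm{Lap}(\sigma)$ for every $i$. It is $(1/\sigma)$-DP. Rounding gives each bit correctly, independently, with probability $(1+\beta_\sigma)/2$, where

$$\beta_\sigma=1-e^{-1/(2\sigma)}\ge\frac1{3\max(\sigma,1)}.\tag{1}$$

For this query the baseline of [17] uses $\sigma=L/\epsilon$, and DPM uses $\sigma\le L/\epsilon$.

### B. Dependence Size

Two vertex sets of a graph are *separated* if they are disjoint and no edge joins them. We write $N[X]$ for $X$ together with its neighbors. Dependence size is described in words in [17], and we formalize it with the standard notion of a dependence graph.

**Definition 2.** *A graph $G$ on $[n]$ is a dependence graph for $\mu$ if $D_A$ and $D_B$ are independent for all separated $A,B$. The prior has dependence size $L$ if it has a dependence graph of maximum degree at most $L-1$.*

### C. Percolation

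Let $K$ contain each vertex independently with probability $p$. The connected components of $G[K]$ are the *clusters* of $K$. In the infinite tree where every vertex has $d-1$ children, let $\tau$ be the size of the root's cluster, with $\tau=0$ if the root is outside $K$. Put

$$\zeta=P(\tau<\infty),\qquad\theta=1-\zeta^d.$$

We use these standard facts about branching processes.

- The number $\zeta$ is the smallest root in $[0,1]$ of $\zeta=1-p+p\zeta^{d-1}$. Thus $\theta>0$ exactly when $p>1/(L-2)$.
- If $p\ne1/(L-2)$, then $P(k\le\tau<\infty)$ decays exponentially in $k$.
- In a graph of maximum degree at most $d$, the size of the cluster of $u$ in $K\cup\{u\}$ is stochastically at most $1+\tau_1+\dots+\tau_d$, for independent copies $\tau_j$ of $\tau$. The size of the cluster of a neighbor of $u$ in $K\setminus\{u\}$ is stochastically at most $\tau$.

**Fact 2** (Ball [4, Theorem 2.7], regular case). *Let $p>1/(d-1)$. Let $T$ be the largest cluster of $K$ in the random $d$-regular configuration multigraph on $n$ vertices. Then $(|T|-p\theta n)/\sqrt n$ converges in distribution to a normal law.*

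## III. Adversarial Model

Known tuples can connect tuples that were independent.

*Example 1:* On the path $1,2,3$, let $D_1,D_3$ be independent fair bits and let $D_2=D_1\oplus D_3$. Noisy information about $D_3$ says nothing about $D_1$. To an adversary who knows $D_2$, it is equally informative about both.

Our adversary is computationally unbounded and has three resources.

- **The prior:** it knows $\mu$ and the mechanism.
- **Partial information:** it sees $K$ and $D_K$, where $K$ contains each user independently with probability $p$. The set $K$ is independent of the data and of the mechanism's randomness.
- **The release:** it sees $Y=\mathcal A(D)$. The mechanism may depend on $\mu$ and $p$.

**Definition 3.** *The leakage is*

$$\mathrm{Leak}_p(\mu,\mathcal A)=\frac1n\sum_{i=1}^nI(S_i;Y\mid K,D_K).$$

This is the part of the Leaked Information metric of [17] that concerns the sensitive bits and is due to the release. Anything that the side information already reveals is excluded. Known users contribute nothing, so the leakage is at most $1-p$.

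## IV. Inference Attack: Above the Threshold

Let $p>1/(L-2)$. We call $(1+p)\theta>1$ the *dense case* and its negation the *sparse case*. Define

$$\Lambda=\begin{cases}(1-p)\,\theta&\text{in the dense case,}\\(1-p)(1-\zeta)&\text{in the sparse case.}\end{cases}$$

Since $1-\zeta^d\le d(1-\zeta)$, we always have $\Lambda\ge(1-p)\theta/d>0$.

**Theorem 1.** *Let $L\ge4$, $1/(L-2)<p<1$ and $0<\eta<1$. There is a constant $C$ such that, for all sufficiently large even $n$, some prior $\mu$ with dependence size $L$ and pairwise independent tuples has the following property. Every $(Cn^{-1/4},\delta)$-accurate mechanism with $\delta\le1/2$ satisfies*

$$\mathrm{Leak}_p(\mu,\mathcal A)\ge\Lambda\,(1-h(\delta))-\eta.$$

*Moreover, with probability at least $1-\delta-\eta$, the adversary exactly recovers at least $(\Lambda-\eta)n$ sensitive bits, each of which is uniform given $(K,D_K)$.*

The theorem covers all mechanisms, whether or not they are differentially private. By (1) and Hoeffding's inequality, it applies to the baseline and to DPM with $\delta=o(1)$, for every fixed $\epsilon$. Pairwise independence means that the coefficients $\rho_{ij}$ of [17, Eq. 14] vanish for all $i\neq j$.

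The idea is to let the largest known cluster narrow the bits on its boundary down to a list of $2^{O(\sqrt n)}$ candidates, while leaving every single bit uniform. A release with advantage $\beta$ then supplies about $\beta^2n$ bits of evidence, which is enough to identify the true candidate. The main difficulty is that the mechanism sees all the data and may place its errors so as to favor a false candidate.

### A. Dataset Construction

**The graph.** For each vertex $u$, fix a neighbor $\pi(u)$, with $\pi(u)=u$ if $u$ is isolated. For a vertex set $X$ put

$$X^+=N[X]\ \text{ (dense case)},\qquad X^+=X\cup\{u:\pi(u)\in X\}\ \text{ (sparse case)}.$$

Let $T$ be the largest cluster of $K$, with ties broken by a fixed rule, and let $U=T^+\setminus T$. The users in $U$ are unknown to the adversary and are its targets. The first lemma, proved in Appendix A, says that $T$ and $U$ sample any fixed vector well.

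**Lemma 1.** *There is a constant $a\ge1$ such that, for all large even $n$, there are a graph $G$ of maximum degree at most $d$ and a family of "typical" sets $K$, of probability at least $1-\eta/2$, with these properties.*

*(i) Every typical $K$ has $\big||T|-p\theta n\big|\le a\sqrt n$ and $\big||U|-\Lambda n\big|\le n^{2/3}$.*

*(ii) For every $w\in[-1,1]^n$ and $x\ge n^{2/3}$, the probability that $K$ is typical and*

$$\max\Big\{\Big|\sum_{u\in T}w_u-p\theta\sum_uw_u\Big|,\ \Big|\sum_{u\in U}w_u-\Lambda\sum_uw_u\Big|\Big\}>x$$

*is at most $\exp(-\Omega(x^2/(n\log^4n)))$, uniformly in $w$.*

**The code.** Put $m=\lceil p\theta n+2a\sqrt n\rceil$ and $b=3\sqrt a$. Let $c:\mathbb F_2^m\to\mathbb F_2^n$ be linear, with coordinate functionals $c_u$. For $w\in\{\pm1\}^n$, call $z\ne0$ a *rival* for $(K,w)$ if

$$c(z)|_T=0\qquad\text{and}\qquad\sum_{u\in U}w_u(-1)^{c_u(z)}\ge bn^{3/4}.$$

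**Lemma 2.** *For large $n$, the map $c$ can be chosen so that:*

*(a) any $2L$ of the functionals $c_u$ are linearly independent;*

*(b) the probability that $K$ is typical and some $c_u$ with $u\in U$ lies in the span of $\{c_v:v\in T\}$ is at most $1/n$;*

*(c) for every $w\in\{\pm1\}^n$, the probability that $K$ is typical and $(K,w)$ has a rival is at most $2/n$.*

The proof is in Appendix B. In (c), one code works for all $2^n$ error patterns $w$. This is what allows the attack to handle every mechanism.

**The tuples.** We assign a set $J(X)$ to each nonempty connected vertex set $X$. In the sparse case, let $J(X)=X^+$. In the dense case, fix $\gamma>0$ with $(1+p)\theta-2\gamma>1$, and call $X$ *large* if $|X|\ge(p\theta-\gamma)n$ and $|N[X]|\ge(\theta-\gamma)n$. Let $J(X)=N[X]$ if $X$ is large, and $J(X)=X$ otherwise.

In both cases $X\subseteq J(X)\subseteq N[X]$, and $J$ is monotone under inclusion. For typical $K$ we have $J(T)=T\cup U$, using Lemma 1(i) in the dense case.

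Separated connected sets $X,X'$ have *disjoint* sets $J(X),J(X')$. In the sparse case, a common element $u$ would make $\{u,\pi(u)\}$ meet both $X$ and $X'$. In the dense case, $X'$ is disjoint from $N[X]$, so the two sets cannot both be large. If, say, $X'$ is not large, then $J(X')=X'$ is disjoint from $J(X)$.

Let $\mathcal C$ be the image of $c$, and draw $S$ uniformly from $\mathbb F_2^n$. For each nonempty connected $X$, let $\xi_X$ be the class of $S|_{J(X)}$ in the quotient space $\mathbb F_2^{J(X)}/\mathcal C|_{J(X)}$. Using fresh randomness for each $X$, draw shares $(R_{X,v})_{v\in X}$ uniformly from this quotient, subject to their sum being $\xi_X$. The prior $\mu$ is the law of

$$D_v=\big(S_v,\ (R_{X,v})_{X\ni v}\big),\qquad v\in[n].$$

**Lemma 3.** *The graph $G$ is a dependence graph for $\mu$, and the tuples are pairwise independent. For typical $K$, the conditional law of $S|_{T\cup U}$ given $D_K$ is uniform on the list*

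$$\big\{(S+c(z))|_{T\cup U}\ :\ c(z)|_T=0\big\},\tag{2}$$

*and this list is determined by $D_K$.*

*Proof:* Let $A$ be any vertex set, with connected components $A_1,\dots,A_r$. If $X\not\subseteq A$, the shares of $\xi_X$ held in $A$ are independent and uniform, and they are independent of $S$ and of all other sharings. If $X\subseteq A$, then $X\subseteq A_j$ for some $j$, and $\xi_X$ is a function of $\xi_{A_j}$ because $J(X)\subseteq J(A_j)$.

Hence, jointly with $S$, the blocks $D_{A_j}$ can be generated from $(S|_{A_j},\xi_{A_j})$ using fresh independent randomness for each $j$. These inputs depend on $S$ only through the disjoint sets $J(A_j)$, so the blocks are mutually independent. Taking $A$ to be the union of two separated sets shows that $G$ is a dependence graph.

If $|A|=2$, then $|J(X)|\le2L$ for all connected $X\subseteq A$, and the corresponding quotients are trivial by Lemma 2(a). All remaining components of the two tuples are independent and uniform. This proves pairwise independence.

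Finally, $D_A$ determines every $(S|_{A_j},\xi_{A_j})$ and, by the above, carries no further information about $S$. For $A=K$, the only resulting constraints on $S|_{J(T)}$ are the values of $S|_T$ and $\xi_T$. These constraints define (2). ∎

### B. Inference Algorithm

The adversary computes the list (2) and outputs a candidate $y$ that maximizes the score $\sum_{u\in U}(-1)^{y_u+\hat S_u}$.

*Proof of Theorem 1:* Take $C=2b/\Lambda$, and let $w_u=(-1)^{S_u+\hat S_u}$. The vector $w$ is independent of $K$. The candidate indexed by $z$ has score $\sum_{u\in U}w_u(-1)^{c_u(z)}$, and the true candidate corresponds to $z=0$.

With probability at least $1-\delta$ we have $\sum_uw_u\ge Cn^{3/4}$. Fix such a $w$. By Lemma 1(ii) and Lemma 2(c), all typical $K$ outside a family of probability $o(1)$ satisfy two conditions: the true score is at least $2bn^{3/4}-n^{2/3}>bn^{3/4}$, and there is no rival. For these $K$ the algorithm returns $S|_U$ exactly. The $o(1)$ term is uniform in $w$, and therefore in the mechanism.

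Let $\mathcal E$ be the event that $K$ is typical and no $c_u$ with $u\in U$ lies in the span of $\{c_v:v\in T\}$. Then $P(\mathcal E)\ge1-\eta/2-1/n$. On $\mathcal E$, Lemma 3 shows that each $S_u$ with $u\in U$ is uniform given $D_K$. Let $e(K)$ be the algorithm's failure probability given $K$. The previous paragraph gives $E[e(K)\mid\mathcal E]\le\delta+o(1)$. With Lemma 1(i), this proves the recovery claim.

The function $\bar h(x)=h(\min(x,1/2))$ is concave, nondecreasing and uniformly continuous. By Fano's inequality, for each $K$ in $\mathcal E$ the release reveals at least $1-\bar h(e(K))$ bits about each $S_u$ with $u\in U$. Jensen's inequality now gives, for large $n$,

$$\mathrm{Leak}_p\ge P(\mathcal E)\,(\Lambda-o(1))\big(1-\bar h(\delta+o(1))\big)\ge\Lambda(1-h(\delta))-\eta.\qquad∎$$

### C. One-Bit Tuples

The tuples above carry many shares. Against the Laplace mechanism, no auxiliary attributes are needed once $p$ exceeds the threshold by a constant factor.

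**Theorem 2.** *There are absolute constants $C_0,s$ with the following property. Let $C_0/L\le p\le1/2$. For all large $n$, there is a prior on $\{0,1\}^n$ with dependence size $L$ on which the Laplace mechanism of any scale $\sigma\le n^{1/4}/120$ has $\mathrm{Leak}_p\ge1/300$. Each tuple $D_i=S_i$ is a parity of at most $s$ bits from a pool of independent fair bits.*

The proof is in Appendix C.

## V. Privacy Guarantees

### A. A Percolation Bound

**Theorem 3.** *For every prior with dependence size $L$ and every $\epsilon$-DP mechanism,*

$$\mathrm{Leak}_p\le(1-p)\theta+g(\epsilon),$$

*where the function $g$ depends only on $L$ and $p$, and $g(\epsilon)\to0$ as $\epsilon\to0$. If $p\ne1/(L-2)$, then $g(\epsilon)=O(\epsilon^2)$.*

*Proof:* Fix $K$ and $i\notin K$. Let $X$ be the cluster of $i$ in $K\cup\{i\}$, and let $F=[n]\setminus N[X]$. Then $D_X$ and $D_F$ are independent, and $X\setminus\{i\}\subseteq K\subseteq X\cup F$. So $D_i$ and $D_F$ remain independent given any value of $D_K$.

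Fix such a value. If it determines $S_i$, nothing is leaked. Otherwise the conditional laws of $D$ given $S_i=0$ and given $S_i=1$ can be coupled to agree on $F\cup(X\setminus\{i\})$. The coupled databases differ in at most $1+d|X|\le L|X|$ tuples. By group privacy, the two output laws agree within a factor $e^{\epsilon L|X|}$. Fact 1 and the convexity of relative entropy bound the information about $S_i$ by $\min\{1,(\epsilon L|X|)^2\}$.

Averaging over $K$ and using stochastic domination gives

$$\mathrm{Leak}_p\le(1-p)\,E\min\{1,\ \epsilon^2L^2(1+\tau_1+\dots+\tau_d)^2\}.$$

The sum is infinite with probability $\theta$. Let $g(\epsilon)$ be the contribution of its finite values. It tends to zero by dominated convergence. When $p\ne1/(L-2)$, the exponential tail bound gives $g(\epsilon)=O(\epsilon^2)$. ∎

### B. Noise That Suffices Above the Threshold

**Theorem 4.** *For every prior and every mechanism, $\mathrm{Leak}_p\le I(D;Y)/\sqrt{np(1-p)}$. In particular, the Laplace mechanism of scale $\sigma$ satisfies*

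$$\mathrm{Leak}_p\le\frac1{\sigma^2}\sqrt{\frac n{p(1-p)}}.$$

*Proof:* Let $\omega$ be an independent uniformly random ordering of the users, and put

$$a_k=I\big(D_{\omega(k+1)};Y\mid\omega,D_{\omega(1)},\dots,D_{\omega(k)}\big).$$

The chain rule gives $\sum_{k<n}a_k=I(D;Y)$. Conditionally on $|K|=k<n$, the leakage is at most $\frac{n-k}na_k$. The first claim follows from the standard binomial bound $P(|K|=k)\le1/\sqrt{np(1-p)}$. The Laplace mechanism adds independent noise to each coordinate, so $I(D;Y)\le\sum_iI(S_i;Y_i)\le n/\sigma^2$ by Fact 1. ∎

By (1) and Hoeffding's inequality, the Laplace mechanism with $1\le\sigma=o(\sqrt n)$ is $(1/(4\sigma),o(1))$-accurate. Thus any advantage $\beta=o(n^{-1/4})$ can be achieved with vanishing leakage on every prior. The rate $n^{-1/4}$ in Theorem 1 and the scale $n^{1/4}$ in Theorem 2 are therefore optimal.

### C. The Threshold

Let $\mathrm{Leak}^*_n(\epsilon)$ be the supremum of $\mathrm{Leak}_p$ over all priors on $n$ tuples with dependence size $L$ and all $\epsilon$-DP mechanisms.

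**Corollary 1.** *If $p\le1/(L-2)$, then $\sup_n\mathrm{Leak}^*_n(\epsilon)\to0$ as $\epsilon\to0$, at rate $O(\epsilon^2)$ when the inequality is strict. If $p>1/(L-2)$, then for every $\epsilon>0$,*

$$\Lambda\le\liminf_{n\to\infty}\mathrm{Leak}^*_n(\epsilon)\le\limsup_{n\to\infty}\mathrm{Leak}^*_n(\epsilon)\le(1-p)\theta+O(\epsilon^2).$$

*In particular, if $(1+p)\theta>1$, both limits tend to $(1-p)\theta$ as $\epsilon\to0$.*

*Proof:* The upper bounds are Theorem 3. For the lower bound, fix $\epsilon,\eta$ and $\delta>0$. Choose an even $n_0$ so large that Theorem 1 applies and the Laplace mechanism of scale $1/\epsilon$ on $n_0$ tuples is $(Cn_0^{-1/4},\delta)$-accurate. Take $\lfloor n/n_0\rfloor$ independent copies of that prior and pad with constant tuples. The mechanism acts independently on the copies, so the leakage within each copy is unchanged. Let $n\to\infty$, and then let $\eta,\delta\to0$. ∎

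In this proof the tuple size does not grow with $n$.

For $L=5$ and $p=1/2$ we have $\zeta=(\sqrt5-1)/2$ and $\theta\approx0.854$, so the dense case holds. Since $\theta$ is nondecreasing in $p$ and $L$, it holds for all $p\ge1/2$ and $L\ge5$.

## VI. Related Work

Kifer and Machanavajjhala [14] showed that correlations, including those created by known constraints, can defeat the inferential reading of DP. Yang et al. [22] defined Bayesian differential privacy, which quantifies over the set of tuples that the adversary knows. Li et al. [16] showed that such knowledge can either raise or lower the leakage. Lange et al. [15] proved the factor-$L$ conversion from DP for independent groups of size $L$. Theorem 1 rules out any factor depending only on $L$ when neighborhoods overlap, even if the known tuples are random. Cuff and Yu [9] relate DP to conditional mutual information. Lu and Sridharan [18] study a randomly compromised part of the data under a different measure of privacy.

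Song et al. [21] protect a tuple by applying group privacy to nearby tuples and bounding its influence on distant ones. Bai et al. [3] extend this method to general DP mechanisms. The coupling in Theorem 3 applies their idea after conditioning on the known tuples.

Ghosh and Kleinberg [11] found phase transitions in inferential privacy for Ising priors, driven by the strength of the correlations. They also gave a pairwise independent prior with large leakage, so the inadequacy of pairwise statistics is already known. Our transition is driven by the adversary's knowledge. Every prior in our class is protected by $\epsilon$-DP, with small $\epsilon$, against adversaries who know none or all of the other tuples. To our knowledge, the threshold $1/(L-2)$, the limiting leakage and the $n^{-1/4}$ barrier for all mechanisms are new.

Several of our tools are borrowed. Sharing a value separately within each qualified set comes from secret sharing for general access structures [5], [13]. Restricting attention to linearly independent codewords follows Zyablov and Pinsker [23]. The chain rule argument in Theorem 4 is the one behind the area theorem for erasure channels [2] and Montanari's pinning lemma [20]. Theorem 2 uses the clustering of solutions of sparse parity equations [1], [12], [19], and we prove the form that we need. We use the standard information inequalities as in [8].

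## VII. Discussions and Limitations

- The attack does not contradict the claim that the baseline satisfies the dependent differential privacy definition of [17]. It shows that satisfying this definition does not ensure protection against partial knowledge.
- Our priors are worst-case constructions tuned to $p$, and our constants are not optimized. We make no claim about the datasets evaluated in [17].
- Theorem 1 uses tuples of up to exponential length. For one-bit tuples, we locate the threshold only up to a constant factor and give a lower bound only for the Laplace mechanism.
- The guarantees are averages over users and over $K$. They do not cover an adversary who chooses which tuples to learn.
- In the sparse case, our bounds on the limiting leakage differ by a factor of at most $L-1$. The exact value there remains open.

## VIII. Conclusion

For $L\ge4$, bounded dependence size lets differential privacy keep the average leakage small, uniformly in the database size, exactly when the adversary's randomly known fraction is at most $1/(L-2)$. Beyond that point, no refinement of the dependence coefficient and no replacement for Laplace noise helps in the worst case. A reliably accurate sanitized dataset with vanishing leakage can then have advantage only $O(n^{-1/4})$ over random guessing.

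## Appendix

### A. Proof of Lemma 1

By Fact 2 and averaging over the multigraph, there are $a\ge1$ and, for each large even $n$, a fixed multigraph on which $\big||T|-p\theta n\big|\le a\sqrt n$ with probability at least $1-\eta/4$. Deleting loops and merging parallel edges preserves the clusters and gives $G$.

*Concentration.* Let $k=\lceil\ln^2n\rceil$, and let $Z_j$ be the union of the clusters with at least $j$ vertices. Adding one vertex to $K$ merges at most $d$ clusters, so it changes $Z_j$ in at most $dj+1$ places. For $j\le dk+1$ and $w\in[-1,1]^n$, the sums of $w$ over $Z_j$ and over $Z_j^+\setminus K$ therefore have bounded differences $O(k)$. By McDiarmid's inequality, each deviates from its mean by more than $x$ with probability at most

$$2\exp\big(-\Omega(x^2/(k^2n))\big).\tag{3}$$

With probability at least $1/2$ we have $|Z_j|\ge|T|\ge p\theta n-a\sqrt n$. Together with (3), this gives

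$$E|Z_j|\ge p\theta n-O(k\sqrt n)\qquad(j\le dk+1).\tag{4}$$

*Inclusion probabilities.* Put $Z=Z_k$ and $U'=Z^+\setminus K$. We claim that

$$\sum_u|P(u\in Z)-p\theta|+\sum_u|P(u\in U')-\Lambda|=O(k\sqrt n).\tag{5}$$

Domination and the exponential tail bound give $P(u\in Z)\le p\theta+1/n$ for every $u$. With (4), this bounds the first sum.

For a neighbor $v$ of $u$, let $q_{uv}$ be the probability that $v$ lies in a cluster of $K\setminus\{u\}$ of size at least $k$. Let $q_u$ be the probability that some neighbor of $u$ does. These events are increasing in $K$ and independent of whether $u\in K$. Domination and Harris's inequality give

$$1-q_{uv}\ge\zeta-\frac1n,\qquad1-q_u\ge\prod_v(1-q_{uv}).\tag{6}$$

Hence $q_u\le\theta+d/n$. If $u\in Z_{dk+1}$, then $u\in K$, and removing $u$ leaves a neighboring cluster of size at least $k$. So $p\sum_uq_u\ge E|Z_{dk+1}|$, and (4) yields $\sum_u|q_u-\theta|=O(k\sqrt n)$.

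In the dense case $P(u\in U')=(1-p)q_u$, and (5) follows. In the sparse case $P(u\in U')=(1-p)q_{u\pi(u)}$, where we set $q_{uu}=0$ for isolated $u$. Since $\zeta\ge1-p>0$, (6) gives

$$\zeta-\frac1n\le1-q_{u\pi(u)}\le\frac{1-q_u}{(\zeta-1/n)^{d-1}}\le\zeta+O\Big(|q_u-\theta|+\frac1n\Big),$$

and (5) follows again.

*Typical sets.* Call $K$ typical if

$$\big||T|-p\theta n\big|\le a\sqrt n,\qquad|Z|\le p\theta n+n^{3/5},\qquad\big||U'|-\Lambda n\big|\le n^{3/5}.$$

By (3) and (5), this has probability at least $1-\eta/4-o(1)$. For typical $K$ we have $T\subseteq Z$, $U\subseteq U'$ and $U'\setminus U\subseteq N[Z\setminus T]$. Thus $Z\setminus T$ and $U'\setminus U$ have size $O(n^{3/5})$, which proves (i). Replacing $T,U$ by $Z,U'$ changes the sums in (ii) by $O(n^{3/5})$, so (ii) follows from (3) and (5). ∎

### B. Proof of Lemma 2

Choose $c$ uniformly at random. Every typical $K$ has $a\sqrt n\le m-|T|\le4a\sqrt n$.

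Property (a) fails with probability $O(n^{2L}2^{-m})$. The probability in (b) has expectation at most $n2^{-a\sqrt n}$ over $c$, so (b) holds with high probability by Markov's inequality.

Since $p\theta<1$, we may fix $\alpha\in(0,1/2)$ with $h(\alpha)<1-p\theta$. By a union bound, with high probability $c(z)$ has weight at least $\alpha n$ for all $z\ne0$. For such $c$, apply Lemma 1(ii) to the indicator of the support of $c(z)$, with $x=p\theta\alpha n/2$. This gives

$$P_K\big(K\text{ typical and }c(z)|_T=0\big)\le e^{-\Omega(n/\log^4n)}\qquad\text{for every }z\ne0.\tag{7}$$

Let $t=\lceil\sqrt n\rceil$, and draw independent copies $K_1,\dots,K_t$ of $K$. Let $f(c,w)$ be the probability that all are typical and there exist linearly independent $z_1,\dots,z_t$ such that each $z_j$ is a rival for $(K_j,w)$.

For fixed linearly independent $z_j$, the words $c(z_j)$ are independent and uniform. For a fixed typical $K$, the sets $T$ and $U$ are disjoint. By Hoeffding's inequality, a uniform word therefore meets the two conditions for a rival with probability at most $2^{-|T|}e^{-b^2\sqrt n/2}$. Summing over the $z_j$ and using $b^2=9a$ and $a\ge1$,

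$$E_cf(c,w)\le\big(2^{4a\sqrt n}e^{-9a\sqrt n/2}\big)^t\le2^{-2n}.$$

By Markov's inequality and a union bound, with high probability $f(c,w)\le2^{-n/2}$ for all $2^n$ vectors $w$. Fix $c$ satisfying this bound, (a), (b) and (7).

Suppose that (c) fails for some $w$. Expose $K_1,\dots,K_t$ in order, and try to choose at each step a rival outside the span of the earlier choices. That span has at most $2^t$ elements. By (7), whatever the earlier choices, the next set is typical and has such a rival with probability at least

$$\frac2n-2^te^{-\Omega(n/\log^4n)}\ge\frac1n.$$

Hence $f(c,w)\ge n^{-t}>2^{-n/2}$ for large $n$, a contradiction. ∎

### C. Proof of Theorem 2

*A sparse matrix.* Let $s=5001$ and $N=\lfloor3pn/2\rfloor\le3n/4$. Let $H\in\mathbb F_2^{n\times N}$ have independent rows, each the sum of $s$ independent uniformly random unit vectors. A vector $z$ of weight $xN$ is called *light* if $x<s^{-2}$, *heavy* if $x>10/s$, and *medium* otherwise.

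Each coordinate of $Hz$ equals 1 with probability $(1-(1-2x)^s)/2$. This is at least $sx/25$ for medium $z$, and at least $0.49$ for heavy $z$. With high probability,

$$|Hz|\ge nsx/50\ \text{ for all medium }z,\qquad|Hz|\ge n/100\ \text{ for all heavy }z.\tag{8}$$

Indeed, a medium vector violates (8) with probability at most $e^{-nsx/200}$ by the Chernoff bound. There are at most $(es^2)^{xN}\le e^{19xN}$ medium vectors of weight $xN$, and $s/200>25$. A heavy vector violates (8) with probability at most $2^{h(0.01)n}0.51^{0.99n}\le2^{-0.88n}$, and there are at most $2^{0.75n}$ of them. Fix $H$ satisfying (8).

Delete the columns with more than $10sn/N$ ones. Then $N'\ge0.9N$ columns remain. Let $H_j$ consist of the first $j$ of these, and view $\mathbb F_2^j$ as a coordinate subspace of $\mathbb F_2^N$, so that (8) still applies. Let $\mu_j$ be the law of $D=H_jB$ for uniform $B\in\mathbb F_2^j$.

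Joining two rows whenever they have a one in a common column gives a dependence graph for $\mu_j$. Its degree is at most $10s^2n/N\le7s^2/p$ for large $n$. So we may take $C_0=8s^2$.

*A gap in the kernel.* Let $V_j(K)=\{z\in\mathbb F_2^j:(H_jz)|_K=0\}$. Call $K$ *gapped* if $V_{N'}(K)$ contains no medium vector. Supersets of gapped sets are gapped. By (8), a medium vector lies in the kernel with probability at most $e^{-pnsx/50}\le e^{-66xN}$. So $K$ is gapped with probability $1-e^{-\Omega(n)}$.

The sum of two light vectors is not heavy. For gapped $K$, the light vectors in $V_j(K)$ therefore form a subspace $W_j(K)$. The average weight in a binary subspace is half the size of its support. Thus $W_j(K)$ is supported on at most $2N/s^2$ columns, and these columns meet at most $20n/s\le n/200$ rows. Put

$$r_j(K)=\dim V_j(K)-\dim W_j(K).$$

*Choosing $j$.* Adding an element to a gapped $K$, or lowering $j$ by one, imposes one more linear equation on both $V_j$ and $W_j$. This lowers $r_j$ by 0 or 1. Passing through $K\cup K'$ shows that $|r_j(K)-r_j(K')|\le|K\triangle K'|$ for gapped $K,K'$. So

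$$\tilde r_j(K)=\min_{K'\text{ gapped}}\big(r_j(K')+|K\triangle K'|\big)$$

extends $r_j$ to all sets and is 1-Lipschitz in both $K$ and $j$.

We have $E\tilde r_0=o(1)$. For gapped $K$ we have $r_{N'}(K)\ge N'-|K|-2N/s^2$, so $E\tilde r_{N'}=\Omega(n)$. Hence some $j$ satisfies $2\sqrt n\le E\tilde r_j\le2\sqrt n+1$. We use the prior $\mu_j$ for this $j$. Bounded differences give $\mathrm{Var}\,\tilde r_j\le n/4$. By Chebyshev's inequality, with probability at least $3/4-o(1)$ the set $K$ is gapped and $1\le r_j(K)\le4\sqrt n$.

*Decoding.* Fix such a $K$, and let $M$ be the set of rows that do not meet the support of $W_j(K)$. Given $D_K$, the vector $B$ is uniform on a coset of $V_j(K)$. So $D_M$ is uniform on an affine space of at most $2^{4\sqrt n}$ words.

Every vector in $V_j(K)\setminus W_j(K)$ is heavy, so by (8) its image has at least $n/100-n/200=n/200$ ones in $M$. Distinct words of the affine space therefore differ in at least $n/200$ positions. Since $r_j(K)\ge1$, at least $n/200$ coordinates in $M$ are uniform given $D_K$.

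The adversary rounds the Laplace output and picks the nearest word. By (1), $\beta_\sigma\ge40n^{-1/4}$ for large $n$. By Hoeffding's inequality, a given false word is at least as near as the true word with probability at most $\exp(-\beta_\sigma^2n/400)\le e^{-4\sqrt n}$. A union bound over $2^{4\sqrt n}$ words shows that decoding fails with probability $o(1)$. Fano's inequality gives, for large $n$,

$$\mathrm{Leak}_p\ge\frac34\cdot\frac1{200}-o(1)\ge\frac1{300}.\qquad∎$$
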